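# A Scale-Free DCA-Like Algorithm and its Second-Order Version: t-SNE in Polylogarithmically Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the number of iterations needed to optimize t-distributed stochastic neighbor embedding (t-SNE) depends on the number $n$ of data points. We propose two variants of the DCA-Like algorithm of Le Thi, Le, Phan and Tran. The first replaces the Euclidean proximal term by a scale-free Laplacian and multiplies the step by a small random matrix. For every input, it reaches an $\varepsilon$-critical map in $O(\varepsilon^{-2}\log^2 n)$ expected iterations, where criticality is measured against relative changes of the pairwise distances. The second reaches a second-order $\varepsilon$-critical map in polylogarithmically many iterations, and can be implemented in nearly linear total time. In contrast, we prove that DCA, DCA-Like and Accelerated DCA-Like can require $\Omega(n/\log n)$ iterations to reach a fixed accuracy, however their parameters are chosen.

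## 1. Introduction

In this work, we study the t-SNE problem (van der Maaten & Hinton, 2008)

$$\min_{x\in(\mathbb R^s)^n}\Big\{F(x)=\sum_e p_e\log\frac{p_e}{q_e(x)}\Big\}.\tag{1}$$

Here $e=\{i,j\}$ runs over the $N=n(n-1)/2$ pairs of points, $P=(p_e)$ is an arbitrary probability distribution on pairs, and

$$x_e=x_i-x_j,\qquad r_e=\sqrt{1+|x_e|^2},\qquad Z=\sum_e r_e^{-2},\qquad q_e=r_e^{-2}/Z .$$

We call $x$ a *map*. We assume that $n\ge3$ and that the dimension $s\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $s$.

The cost of solving (1) is the cost of one iteration times the number of iterations. Earlier work says little about the second factor.

- Tree codes, interpolation and hierarchical matrices make one iteration run in nearly linear time (van der Maaten, 2014; Linderman et al., 2017; h2-tsne, 2026).
- Preconditioning by the Laplacian of the attractive term reduces the number of iterations in practice (Vladymyrov & Carreira-Perpiñán, 2012; Yang et al., 2015). Le Thi et al. (2018) identified the method of Yang et al. as an instance of DCA-Like and added extrapolation. Their Kurdyka–Łojasiewicz rates depend on the instance in an unknown way. In their experiments, DCA-Like takes 164 iterations on the smallest dataset and about 1224 on the largest.
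- The early exaggeration phase is well understood for clustered data (Arora et al., 2018; Linderman & Steinerberger, 2019; Cai & Ma, 2022). The gradient flow and its critical points are studied by Jeong & Wu (2024) and Haridas & Murray (2026).

General complexity bounds for nonconvex optimization (Nesterov & Polyak, 2006; Jin et al., 2017) do not fill this gap, because they use the Euclidean norm. Magnifying any map with distinct points sends both $\nabla F$ and $\nabla^2F$ to zero. A meaningful criterion has to compare the displacement of each pair with its length.

*Paper's contribution.* With such a criterion, we obtain the following results. The upper bounds hold for every $P$ and every starting map of diameter $n^{O(1)}$.

First, a variant of DCA-Like that solves one Laplacian system per iteration reaches an $\varepsilon$-critical map in $O(\varepsilon^{-2}\log^2n)$ expected iterations (Theorem 1). The obstacle is that $F$ is not uniformly smooth in the scale-free metric, since a short step can make many points collide. We show that a single random $s\times s$ matrix, applied to the whole step, reduces the cost of collisions to a factor $\log n$.

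Next, a second variant reaches a second-order $\varepsilon$-critical map in $O(\varepsilon^{-5}\log^3(n/\varepsilon))$ expected iterations (Theorem 2). Its total running time can be made nearly linear in the size of the input (Theorem 3). To our knowledge, these are the first guarantees of this kind for arbitrary inputs.

Finally, DCA, DCA-Like and Accelerated DCA-Like can need $\Omega(n/\log n)$ iterations for $\varepsilon=1/4$, even if their parameters are chosen with hindsight (Theorem 4). The worst-case improvement in the dependence on $n$ is therefore exponential.

Several ingredients come from elsewhere. Inverse-square weights are standard in stress majorization (Gansner et al., 2004), and energy-adapted preconditioners are used for repulsive curves (Yu et al., 2021). Our criticality measure is modeled on the Newton decrement (Nesterov & Nemirovskii, 1994). The search for negative curvature uses matrix multiplicative weights (Arora & Kale, 2016), in the manner of the outlier filter of Dong et al. (2019). It ends with Gaussian rounding, as in Charikar & Wirth (2004). The sampling scheme follows Spielman & Srivastava (2011) and Alman et al. (2020).

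Section 2 recalls DCA and DCA-Like. Sections 3 and 4 present the two variants. Section 5 gives the nearly linear time implementation and Section 6 the lower bound. All proofs are in the supplementary material at the end.

## 2. Overview of DC programming, DCA and DCA-Like

A DC program minimizes $F=G-H$ with $G$ and $H$ convex. At $x^k$, DCA replaces $H$ by its linearization and minimizes the resulting convex majorant of $F$ (Pham Dinh & Le Thi, 1997). DCA-Like lets the decomposition vary with $k$ and does not require $H$ to be convex. It increases a parameter $\mu_k$ until the convex model lies above $F$ at the new iterate.

For (1), the schemes analyzed by Le Thi et al. (2018) have the form

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=y^k-(\mu_kI+2\mathcal L_k)^{-1}\nabla F(y^k).\tag{2}$$

Here $x^{-1}=x^0$, $\beta_k\in[0,1]$, $\mu_k>0$, and $\mathcal L_k$ is the graph Laplacian with weights $p_e/r_e(y^k)^2$. Laplacians act on each of the $s$ coordinates separately. The iterates satisfy

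$$F(y^k)\le F(x^k),\qquad F(x^{k+1})\le F(y^k)-\tfrac12\big\langle\nabla F(y^k),(\mu_kI+2\mathcal L_k)^{-1}\nabla F(y^k)\big\rangle .\tag{3}$$

The last expression is the minimum of the convex model. DCA uses $\beta_k=0$ and a large fixed $\mu_k$. DCA-Like uses $\beta_k=0$ and backtracking. Accelerated DCA-Like uses Nesterov's coefficient when the first inequality in (3) allows it, and $\beta_k=0$ otherwise.

## 3. Scale-free DCA-Like

The term $\mu_kI$ imposes a single length scale on the whole map. We replace it as follows. Given $x$, put $m_e=p_e+q_e+1/N$, so that $\sum_em_e=3$. For a displacement $v\in(\mathbb R^s)^n$, define

$$\|v\|_x^2=\sum_em_e\frac{|v_e|^2}{r_e^2}=\langle v,\mathcal L_xv\rangle,\qquad [v]_x=\max_e\frac{|v_e|}{r_e}.$$

Thus $\mathcal L_x$ is the Laplacian with weights $m_e/r_e^2$, and $\|v\|_x\le\sqrt3\,[v]_x$. A displacement with $[v]_x\le\rho$ changes each $r_e$ by at most a fraction $\rho$. It may move a single point, shift a cluster or deform the whole picture. Let

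$$\lambda(x)=\max_{\|v\|_x\le1}\langle\nabla F(x),v\rangle=\langle\nabla F(x),\mathcal L_x^+\nabla F(x)\rangle^{1/2},\qquad Q_x(v)=\tfrac12\nabla^2F(x)[v,v],$$

where $\mathcal L_x^+$ is the pseudoinverse.

For $\varepsilon\in(0,1)$, we call $x$ **$\varepsilon$-critical** if $\lambda(x)\le\varepsilon$. We call it **second-order $\varepsilon$-critical** if, in addition, $Q_x(v)\ge-\varepsilon$ whenever $[v]_x\le1$.

**Proposition 1.** *For every map $x$:*

*(i) $0\le F(x)\le\log N+\log(1+\operatorname{diam}(x)^2)$.*

*(ii) $\sum_i|\nabla_{x_i}F(x)|\le2\sqrt3\,\lambda(x)$, and $\lambda(x)^2\le8$.*

*(iii) If $x$ is second-order $\varepsilon$-critical and $[v]_x\le\rho\le1/2$, then*
$$F(x+v)\ge F(x)-3\varepsilon\rho-C\rho^3.$$

By (ii), our criterion implies the Euclidean one, up to an absolute constant. By (iii), it controls the loss on a neighborhood whose relative size does not depend on $n$.

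At iteration $k$ we take $G=\frac\mu2\|\cdot\|_{x^k}^2$ and $H=G-F$. The convex model is minimized at $x^k+d^k/\mu$, where $d^k=-\mathcal L_{x^k}^+\nabla F(x^k)$. Its minimum is $F(x^k)-\lambda(x^k)^2/(2\mu)$. We keep the DCA-Like test against this value, but randomize the step.

Throughout, $\Gamma$ is an $s\times s$ matrix with independent standard Gaussian entries, and $\Gamma v=(\Gamma v_1,\dots,\Gamma v_n)$.

> **Algorithm 1: Scale-free DCA-Like for (1)**
>
> **Initialization:** Choose $x^0$ and set $k\leftarrow0$.
>
> **Repeat**
> 1. Compute $d^k=-\mathcal L_{x^k}^+\nabla F(x^k)$ and set $\mu_k=1$.
> 2. Draw a new $\Gamma$ and set $x^{k+1}=x^k+(I+\Gamma)d^k/\mu_k$.
> 3. If $F(x^{k+1})>F(x^k)-\lambda(x^k)^2/(2\mu_k)$, double $\mu_k$ and return to Step 2.
> 4. $k\leftarrow k+1$.
>
> **Until** a stopping criterion holds.

**Remark 1.** The new metric alone does not give a good majorant. Let $P$ be uniform on the edges of a path, placed on a line with unit spacing. Let $v$ collapse $\lceil\sqrt n\rceil$ consecutive points and translate the two tails so that they stay attached. Then $\|v\|_x^2=O(n^{-1/2})$, yet $Z$ grows by a constant factor and $F$ by a constant. The model lies above $F$ at $x+v$ only if $\mu\ge c\sqrt n$. The matrix $\Gamma$ makes such collisions unlikely.

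### 3.1. Convergence analysis of scale-free DCA-Like

**Theorem 1.** *For every $P$ and $x^0$, Algorithm 1 has the following properties.*

*(i) Each iteration makes $O(1+\log\log n)$ trials in expectation. The loss never increases, and*
$$\mathbb E\big[F(x^k)-F(x^{k+1})\mid x^k\big]\ge\frac{c\,\lambda(x^k)^2}{\log n}.$$

*(ii) $\sum_{k\ge0}\mathbb E\,\lambda(x^k)^2\le CF(x^0)\log n$. Hence, almost surely, $\lambda(x^k)\to0$ and every limit point is critical.*

*(iii) If $\operatorname{diam}(x^0)\le n^{O(1)}$, the expected number of iterates that are not $\varepsilon$-critical is $O(\varepsilon^{-2}\log^2n)$.*

*For $s\ge3$, the factor $\log n$ can be removed from the inequalities in (i) and (ii), and the bound in (iii) becomes $O(\varepsilon^{-2}\log n)$.*

The theorem requires neither bounded iterates nor the existence of a minimizer.

## 4. Second-order scale-free DCA-Like

The usual starting maps are close to $x=0$, which is always critical. If a cut into two equal halves has $P$-weight at most $1/4$, separating the halves by a unit vector gives $Q_0(v)\le-1/4$. We therefore want a second-order guarantee as well.

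The standard remedy is to follow an eigenvector of the Hessian. However, this vector may be concentrated on a few pairs, and the gain can then be of order $1/n$. We instead raise the regularization on the pairs where the candidate directions concentrate, until a well spread direction appears.

To prepare for Section 5, we allow approximate linear algebra. A *factor* at $x$ is a linear bijection $U$ from $\mathbb R^{s(n-1)}$ onto $\{v:\sum_iv_i=0\}$ such that

$$|u|/3\le\|Uu\|_x\le|u|\quad\text{for all }u.$$

A *sketch* of a quadratic form $B$ is a symmetric matrix $\hat B$ with $|u^\top\hat Bu-B(Uu)|\le\alpha|u|^2$ for all $u$. Exact factorizations and exact matrices are special cases.

The parameters $\sigma,\tau,\alpha,\gamma,A,K,R,D,M$ are given in (9). They and their inverses are bounded by polynomials in $\varepsilon^{-1}\log n$.

> **Algorithm 2: Second-order scale-free DCA-Like for (1)**
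>
> **Initialization:** Choose $x^0$ and $\varepsilon$, and set $k\leftarrow0$.
>
> **Repeat**
> 1. Compute $y$ by one iteration of Algorithm 1 from $x^k$.
> 2. Choose a factor $U$ at $x^k$ and a sketch $\hat Q$ of $Q_{x^k}$. Set $S_1=0$.
> 3. For $t=1,\dots,R$:
>    - Let $W_t=(I+\frac{\gamma}{2D}S_t)^D$. Draw new standard Gaussian vectors $\xi^1,\dots,\xi^M$ and set $\nu_t=\frac1M\sum_l|W_t\xi^l|^2$.
>    - Let $E_t=\{e:\frac1M\sum_l|(UW_t\xi^l)_e|^2>K\nu_tr_e^2\}$.
>    - Choose a sketch $\hat B_t$ of $B_t(v)=\sum_{e\in E_t}m_e|v_e|^2/r_e^2$, and set $S_{t+1}=S_t-\hat Q-A\hat B_t$.
> 4. Draw a new standard Gaussian $\xi$ and a new $\Gamma$. For each $t$, set $w^t=\tau\nu_t^{-1/2}(I+\sigma\Gamma)UW_t\xi$.
> 5. Let $x^{k+1}$ have the least loss among $y$ and the maps $x^k\pm w^t$. Set $k\leftarrow k+1$.
>
> **Until** a stopping criterion holds.

### 4.1. Convergence analysis of the second-order version

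**Theorem 2.** *For every $P$ and $x^0$, Algorithm 2 has the following properties.*

*(i) The loss never increases. If $x^k$ is not second-order $\varepsilon$-critical, then*
$$\mathbb E\big[F(x^k)-F(x^{k+1})\mid x^k\big]\ge\frac{c\,\varepsilon^5}{\log^2(n/\varepsilon)} .$$

*(ii) If $\operatorname{diam}(x^0)\le n^{O(1)}$, the expected number of iterates that are not second-order $\varepsilon$-critical is $O(\varepsilon^{-5}\log^3(n/\varepsilon))$.*

## 5. Application to t-SNE in nearly linear time

The matrices above are dense, but each can be replaced by a sum over a random sample of pairs. We count operations on real numbers, including logarithms, square roots, rounding and random draws. Let $\operatorname{nnz}(P)$ be the number of nonzero $p_e$.

**Theorem 3.** *Given $P$, $\varepsilon$ and a map $x^0$ of diameter $n^{O(1)}$, a randomized implementation of Algorithm 2 runs in expected time*
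$$\big(n+\operatorname{nnz}(P)\big)\cdot\operatorname{poly}(\varepsilon^{-1}\log n).$$
*With probability at least $1-\varepsilon$, it returns a second-order $\varepsilon$-critical map $x$ with $F(x)\le F(x^0)$.*

The guarantee concerns the exact loss (1), with all $N$ repulsive terms. For a nearest neighbor graph with a fixed number of neighbors, and for fixed $\varepsilon$, the total time is $n\operatorname{polylog}n$.

## 6. Comparison with DCA, DCA-Like and Accelerated DCA-Like

No tuning of the existing schemes can match Theorem 1.

**Theorem 4.** *Let $n$ be a sufficiently large multiple of $6$, and let $P$ be uniform on a perfect matching, so that $\inf F=0$. There is a map $x^0$ of diameter at most $n^{12}$, with $F(x^0)\ge7\log n$, for which the following holds. For every sequence satisfying (2) and (3), and every $k\le cn/\log n$:*

*(i) $F(x^k)\ge F(x^0)-Ck(\log n)/n$.*

*(ii) $\langle\nabla F(x^k),x^k\rangle\ge1/2$. In particular, $\lambda(x^k)>1/4$.*

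This $P$ is the nearest neighbor graph of $n/2$ well separated pairs. By (ii), the failure is not an artifact of our criterion: the iterates are far from critical even with respect to a uniform rescaling.

On the same instance, Algorithm 1 reaches a $1/4$-critical map in $O(\log^2n)$ expected iterations. Its first iteration alone lowers the loss by at least $c/\log n$ in expectation. The schemes (2) need $\Omega(n/\log^2n)$ iterations to gain as much.

**Remark 2.** Theorem 4 is a worst-case statement, and its starting map contains exponentially small distances. The proof uses only that $\mathcal L_k$ is a Laplacian supported on the matching. It therefore also covers gradient steps ($\mathcal L_k=0$) that satisfy (3).

## 7. Conclusions

The choice of decomposition changes the worst-case iteration complexity of t-SNE exponentially. A Euclidean proximal term can force almost linearly many iterations, with or without extrapolation. A scale-free Laplacian with a randomized step needs only polylogarithmically many, and leads to second-order critical maps in nearly linear time.

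These guarantees are local and do not bound the gap to the global optimum. We have not evaluated the algorithms numerically, and the exponents in Theorems 2 and 3 are not optimized.

# Supplementary material

## A. Basic estimates and proof of Proposition 1

Fix $x$, drop it from the notation, and put $g=\nabla F(x)$. For a displacement $v$, let

$$a_e=x_e/r_e,\qquad b_e=v_e/r_e,\qquad z_e=\langle a_e,b_e\rangle,\qquad\theta_e=2z_e+|b_e|^2 .$$

We write $b_e(v)$ and $\theta_e(v)$ when needed. Since $(1/r_e,a_e)$ is a unit vector,

$$\frac{r_e(x+v)^2}{r_e(x)^2}=1+\theta_e=r_e^{-2}+|a_e+b_e|^2,\qquad 1+\theta_e\in[\tfrac14,\tfrac94]\ \text{ if }|b_e|\le\tfrac12 .\tag{4}$$

Consequently,

$$F(x+v)-F(x)=\sum_ep_e\log(1+\theta_e)+\log\sum_e\frac{q_e}{1+\theta_e}.\tag{5}$$

Expanding (5) gives $\langle g,v\rangle=2\sum_e(p_e-q_e)z_e$ and

$$Q(v)=\sum_ep_e(|b_e|^2-2z_e^2)+\sum_eq_e(4z_e^2-|b_e|^2)-2\Big(\sum_eq_ez_e\Big)^2.\tag{6}$$

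In particular, $|Q(v)|\le3\|v\|^2$.

**Proof of Proposition 1.** (i) Relative entropy is nonnegative. For the upper bound, use $p_e\le1$ and $1/q_e\le N(1+\operatorname{diam}(x)^2)$.

(ii) Let $v_i$ be a unit vector in the direction of $\nabla_{x_i}F$. Then $[v]\le2$, which gives the first bound. For any $v$, Cauchy–Schwarz gives $|\langle g,v\rangle|\le2\sum_e(p_e+q_e)|b_e|\le2\sqrt2\|v\|$.

(iii) Consider $x+tv$ for $t\in[0,1]$. We have $1+\theta_e\in[\frac14,\frac94]$, and the $t$-derivatives satisfy $\theta_e'=O(\rho)$, $\theta_e''=O(\rho^2)$ and $\theta_e'''=0$. Since $p$ and $q$ are probability distributions, the third derivative of (5) is $O(\rho^3)$. Taylor's formula gives $F(x+v)-F(x)\ge-\sqrt3\varepsilon\rho-\varepsilon\rho^2-C\rho^3$. ∎

For displacements that strongly distort some pairs, define

$$\Phi(v)=\sum_em_e\min\{|b_e|^2,|b_e|^4\}\le\|v\|^2,\qquad\Psi(v)=\sum_{e:\,|b_e|>1/2}\frac{q_e}{1+\theta_e}.$$

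The quantity $\Psi$ is the cost of collisions.

**Lemma 1.** *For every $v$,*
$$F(x+v)\le F(x)+\langle g,v\rangle+C\|v\|^2+\Psi(v).\tag{7}$$
*If $\|v\|\le1/4$, then also*
$$\frac{F(x+v)+F(x-v)}2\le F(x)+Q(v)+C\big(\|v\|^3+\Phi(v)+\Psi(v)+\Psi(-v)\big).\tag{8}$$

**Proof.** Put
$$\varrho_e=(1+\theta_e)^{-1}-1+2z_e,\qquad \varrho=\sum_eq_e\varrho_e,\qquad \ell=-2\sum_eq_ez_e.$$
The last term of (5) is $\log(1+\ell+\varrho)$. If $|b_e|\le1/2$, then $|\varrho_e|\le C|b_e|^2$ by (4). Otherwise $|\varrho_e|\le(1+\theta_e)^{-1}+8|b_e|^2$. Thus $|\varrho|\le C\|v\|^2+\Psi(v)$. Applying $\log(1+u)\le u$ to every logarithm in (5) proves (7).

Now let $\|v\|\le1/4$, so that $|\ell|\le2\|v\|\le1/2$. By concavity,

$$\log(1+\ell+\varrho)\le\log(1+\ell)+\frac{\varrho}{1+\ell}\le\log(1+\ell)+\varrho+C\|v\|^3+\Psi(v).$$

Average over $\pm v$. The average of $\log(1\pm\ell)$ is at most $-\ell^2/2$, which is the last term of (6).

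If $|b_e|\le1/2$, the averages of $\log(1+\theta_e)$ and $\varrho_e$ are respectively $|b_e|^2-2z_e^2$ and $4z_e^2-|b_e|^2$, up to $O(|b_e|^4)$.

If $|b_e|>1/2$, these averages are at most $|b_e|^2$ and $\frac12\sum_\pm(1+\theta_e(\pm v))^{-1}$. For such a pair, the two quadratic expressions are $O(|b_e|^2)$, and $|b_e|^2\le4\min\{|b_e|^2,|b_e|^4\}$. Summing over $e$ proves (8). ∎

**Lemma 2.** *Fix $v$, $\sigma\in(0,1]$ and $\kappa\in(0,1/2]$, and let $w=(I+\sigma\Gamma)v$. There is an event $\mathcal E$ of probability at least $1-\kappa$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(\Psi(w)+\Psi(-w))\big]\le C\sigma^{-2}\log(n/\kappa)\,\Phi(v).$$
*For $s\ge3$ the logarithm can be omitted.*

**Proof.** Write $b_e=b_e(v)$. Pairs with $b_e=0$ contribute nothing. For any other pair, put $h=\sigma|b_e|$. Then $b_e(w)=b_e+h\zeta_e$, where $\zeta_e=\Gamma b_e/|b_e|$ is standard Gaussian in $\mathbb R^s$. By (4), there are deterministic points $o_e^\pm$ with

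$$1+\theta_e(\pm w)\ge h^2|\zeta_e-o_e^\pm|^2 .$$

Let $\mathcal E$ be the event that all the distances $|\zeta_e-o_e^\pm|$ exceed $\kappa/n$. The first two coordinates of $\zeta_e$ have joint density at most $1/(2\pi)$. Each of the at most $n^2$ conditions therefore fails with probability at most $\kappa^2/(2n^2)$, and $\Pr(\mathcal E)\ge1-\kappa$.

Let $\zeta$ be standard Gaussian, $o\in\mathbb R^s$ and $T\ge0$. Splitting at $|\zeta-o|=1$ gives

$$\mathbb E\,\frac{\mathbf 1\{|\zeta-o|>\kappa/n,\ |\zeta|\ge T\}}{|\zeta-o|^2}\le\Pr(|\zeta|\ge T)+e^{-T^2/2}\int_{\kappa/n<|u|<1}\frac{du}{|u|^2}\le Ce^{-T^2/4}\log\frac n\kappa .$$

For $s\ge3$ the integral is bounded by a constant.

If $|b_e|\ge1/4$, take $T=0$ and use $h^{-2}\le16\sigma^{-2}\le C\sigma^{-2}\min\{|b_e|^2,|b_e|^4\}$.

If $|b_e|<1/4$, the pair enters $\Psi(\pm w)$ only when $|\zeta_e|\ge1/(4h)$. Take $T=1/(4h)$ and use $h^{-2}e^{-1/(64h^2)}\le Ch^4\le C|b_e|^4$.

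Multiplying by $q_e\le m_e$ and summing completes the proof. No independence between pairs is needed. ∎

## B. Proof of Theorem 1

Fix $x=x^k$ and let $\lambda=\lambda(x)$. If $\lambda=0$, the first trial is accepted. Otherwise, consider a trial with parameter $\mu$. Put $v=d^k/\mu$ and $w=(I+\Gamma)v$. Then

$$\langle g,v\rangle=-\lambda^2/\mu,\qquad\|v\|=\lambda/\mu,\qquad\mathbb E\|w\|^2=(1+s)\lambda^2/\mu^2 .$$

Lemma 2 with $\sigma=1$ and $\kappa=1/8$ bounds the remainder in (7):

$$\mathbb E\big[C\|w\|^2+\mathbf 1_{\mathcal E}\Psi(w)\big]\le C_1\lambda^2\mu^{-2}\log n ,\qquad C_1\ge1.$$

Let $\mu\ge\bar\mu:=16C_1\log n$. By Markov's inequality, the quantity in brackets exceeds $\lambda^2/(2\mu)$ with probability at most $1/8$. By symmetry, $\langle g,\Gamma v\rangle\le0$ with probability at least $1/2$. Hence, by (7), the trial is accepted with probability at least $1/2-1/8-1/8=1/4$.

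The expected number of trials is therefore at most $\log_2\bar\mu+5$. Moreover, $\mu_k\le2\bar\mu$ with probability at least $1/4$, so the expected decrease is at least $\lambda^2/(16\bar\mu)$. This proves (i).

Summing over $k$ and using $F\ge0$ gives the inequality in (ii). The statement about limit points follows from Proposition 1(ii). Part (iii) follows from Markov's inequality and Proposition 1(i). For $s\ge3$, Lemma 2 allows a constant $\bar\mu$. ∎

## C. Proof of Theorem 2

Let $C_0=C_0(s)\ge1$ be sufficiently large, and set

$$\begin{gathered}\sigma^2=\frac{\varepsilon}{1600C_0},\quad A=\frac{C_0}{\sigma^2}\log\frac n{\sigma^4},\quad K=\frac{4A}\varepsilon,\quad\tau=\frac{\varepsilon}{300A},\quad\alpha=\frac{\varepsilon}{2000A},\\ \gamma=\frac{\varepsilon}{8000A^2},\quad R=\Big\lceil\frac{216\log(sn)}{\gamma\varepsilon}\Big\rceil,\quad D=\Big\lceil\frac{(6A\gamma R)^2}{\alpha}\Big\rceil,\quad M=\lceil C_0\log(nR)\rceil .\end{gathered}\tag{9}$$

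Fix $x=x^k$. The loss does not increase because $F(y)\le F(x)$. If $\lambda(x)>\varepsilon$, part (i) follows from Theorem 1. We may therefore assume that there is $v^*$ with $[v^*]\le1$ and $Q(v^*)<-\varepsilon$. After a translation, $v^*=Uu^*$ with $|u^*|^2\le9\|v^*\|^2\le27$.

**Step 1: some round finds negative curvature.** Let $Y_t=-\hat Q-A\hat B_t$. Its operator norm is at most $6A$. By the definition of $E_t$,

$$K\nu_t\sum_{e\in E_t}m_e\le\frac1M\sum_l\|UW_t\xi^l\|^2\le\nu_t .$$

Hence $B_t(v^*)\le1/K$, and

$$u^{*\top}Y_tu^*\ge\varepsilon-A/K-27\alpha(1+A)\ge\varepsilon/2 .$$

The largest eigenvalue of $S_{R+1}=\sum_tY_t$ is therefore at least $R\varepsilon/54$.

Put $X_t=e^{\gamma S_t}/\operatorname{tr}e^{\gamma S_t}$. The Golden–Thompson inequality states that $\operatorname{tr}e^{S+Y}\le\operatorname{tr}(e^Se^Y)$ for symmetric matrices. Together with $e^u\le1+u+u^2$ for $|u|\le1$, it gives

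$$\operatorname{tr}e^{\gamma S_{t+1}}\le\big(1+\gamma\langle X_t,Y_t\rangle+36\gamma^2A^2\big)\operatorname{tr}e^{\gamma S_t}.$$

Taking logarithms and summing, we get

$$\frac{\varepsilon}{54}\le\frac{\log(sn)}{\gamma R}+\frac1R\sum_t\langle X_t,Y_t\rangle+36\gamma A^2 .$$

The first and last terms on the right are each at most $\varepsilon/216$. So some round $t$ satisfies $\langle X_t,Y_t\rangle\ge\varepsilon/108$. Condition on the entire inner loop and fix such a $t$. The draws in Step 4 of the algorithm are independent of this choice.

The eigenvalues of $\gamma S_t$ are at most $6A\gamma R$ in absolute value. For $|u|\le1/2$ we have $u-u^2\le\log(1+u)\le u$. The choice of $D$ therefore gives

$$(1-\alpha/2)\,e^{\gamma S_t}\preceq W_t^2\preceq e^{\gamma S_t}.$$

These matrices commute, so $W_t^2/\operatorname{tr}W_t^2$ is within $\alpha$ of $X_t$ in trace norm. For $\bar v=UW_t\xi/(\operatorname{tr}W_t^2)^{1/2}$, we obtain

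$$\mathbb E[Q(\bar v)+AB_t(\bar v)]\le-\frac{\varepsilon}{108}+6A\alpha+(1+A)\alpha\le-\frac\varepsilon{200}.\tag{10}$$

**Step 2: the direction is well spread outside $E_t$.** The inner loop involves $(N+1)R$ empirical means. Given the earlier rounds, each is an average of $M$ independent copies of a nonnegative Gaussian quadratic form. By Bernstein's inequality, it is within a factor $2$ of its expectation except with probability $2e^{-cM}$. For large $C_0$, all of them are this accurate with probability at least $1/2$. Assume that this is the case.

Let $v=\nu_t^{-1/2}UW_t\xi$. Then $v$ is $\bar v$ times a scalar whose square lies in $[1/2,2]$. By (10) and the definition of $E_t$,

$$\mathbb E[Q(v)+AB_t(v)]\le-\frac\varepsilon{400},\qquad\mathbb E\|v\|^2\le2,\qquad\mathbb E|b_e(v)|^2\le2K\quad(e\notin E_t).\tag{11}$$

A centered Gaussian vector $\zeta$ satisfies $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$. Bounding the minimum in $\Phi$ by the second power on $E_t$, and by the fourth power elsewhere, gives

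$$\mathbb E\,\Phi(\tau v)\le\tau^2\big(\mathbb EB_t(v)+12K\tau^2\big).\tag{12}$$

**Step 3: the loss decreases.** Let $w=w^t=(I+\sigma\Gamma)\tau v$. The matrix $\Gamma$ is centered and independent of $v$, and $|b_e(w)|\le(1+\|\Gamma\|_{\rm op})|b_e(\tau v)|$. Hence

$$\mathbb EQ(w)\le\tau^2\big(\mathbb EQ(v)+6s\sigma^2\big),\qquad\mathbb E\|w\|^4\le C\tau^4,\qquad\mathbb E\Phi(w)\le C\,\mathbb E\Phi(\tau v).$$

Apply Lemma 2 to $\tau v$, conditionally on $v$, with $\kappa=\sigma^4$. Let $\mathcal E'=\mathcal E\cap\{\|w\|\le1/4\}$. By Cauchy–Schwarz and $|Q(w)|\le3\|w\|^2$,

$$\mathbb E\big[|Q(w)|(1-\mathbf 1_{\mathcal E'})\big]\le C\tau^2\sigma^2+12\,\mathbb E\|w\|^3\le C\tau^2(\sigma^2+\tau).$$

On $\mathcal E'$, bound $F(x^{k+1})$ by (8) applied to $w$. Elsewhere, use $F(x^{k+1})\le F(x)$. None of the constants in these estimates depends on $C_0$. For large $C_0$, Lemma 2 and (12) therefore give

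$$\mathbb E[F(x^{k+1})-F(x)]\le\tau^2\Big(\mathbb E[Q(v)+AB_t(v)]+C_0\sigma^2+C_0\tau+12AK\tau^2\Big).$$

By (9), each of the last three terms is at most $\varepsilon/1600$. By (11), the right side is at most $-\tau^2\varepsilon/1600$. Removing the conditioning costs a factor $2$. Since $\tau\ge c\varepsilon^2/\log(n/\varepsilon)$, part (i) follows. Summing over $k$ and using Proposition 1(i) proves (ii). ∎

## D. Proof of Theorem 3

We use two published results.

- **Matrix Bernstein** (Tropp, 2015, Chapter 6). Let $Y$ be a random $d_1\times d_2$ matrix. Suppose that the operator norms of $Y$, $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ are at most $\Theta$. For $\eta\in(0,1]$, the mean of $k$ independent copies is within $\eta$ of $\mathbb EY$ in operator norm, except with probability at most $(d_1+d_2)e^{-ck\eta^2/\Theta}$.
- **Sparse Cholesky factorization** (Kyng & Sachdeva, 2016). Let $\mathcal L$ be the Laplacian of a connected weighted graph with $n$ vertices and $k$ edges. In expected time $k\operatorname{polylog}(n/\delta)$, one can compute a sparse Cholesky factorization, up to a permutation, of a matrix $\hat{\mathcal L}$. With probability at least $1-\delta$, it satisfies $\frac12\mathcal L\preceq\hat{\mathcal L}\preceq\frac32\mathcal L$.

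**Step 1: a distribution on pairs.** Let $J\ge1$ be the least integer with $2^{J-1}\ge\operatorname{diam}(x)$. For $0\le l<J$, consider the $2^s$ grids of half-open cubes of side $2^{l+1}$, shifted by the vectors in $\{0,2^l\}^s$. Two points at distance at most $2^l$ share a cell in one of these grids.

Choose uniformly one of the $2^sJ$ grids, then a point $i$, then a point $j$ in the cell of $i$. If $j=i$, the sample contributes zero. Let $\pi_e$ be the probability of obtaining the pair $e$. After sorting the points into cells, we can draw a pair and compute $\pi_e$ in time $O(J)$.

Put $m_e'=q_e+1/N$. We claim that, for all $e$ and $v$,

$$m_e'|b_e|^2\le CnJ\pi_e\|v\|^2,\qquad m_e'\le CnJ\pi_e .\tag{13}$$

Take the least $l\ge0$ with $|x_e|\le2^l$. Let $V$ be the set of points in a cell of level $l$ that contains $e$. Then $\pi_e\ge c/(nJ|V|)$. Every pair $f\subset V$ has $r_f\le Cr_e$, so $m_f'\ge cm_e'$ and $m_f'/r_f^2\ge cm_e'/r_e^2$.

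Routing $e$ through each of the other points of $V$ gives $\sum_{f\subset V}|v_f|^2\ge\frac{|V|}2|v_e|^2$. This proves the first inequality in (13). The second follows from $\sum_fm_f'=2$.

**Step 2: estimating sums over pairs.** Estimate each sum with weights $m_e'$ by sampling $e$ and dividing its term by $\pi_e$. Use coordinates, modulo translations, in which $\|\cdot\|$ is Euclidean. Let $T_e$ be the linear map $v\mapsto\sqrt{m_e'}\,b_e$. Then $\sum_eT_e^\top T_e\preceq I$, and $\|T_e\|_{\rm op}^2\le CnJ\pi_e$ by (13). We need three kinds of sums.

- For a quadratic form $\sum_em_e'\langle b_e,A_eb_e\rangle$ with symmetric $A_e$ and $\|A_e\|_{\rm op}\le3$, the sample is $Y=T_e^\top A_eT_e/\pi_e$. It satisfies $\|Y\|_{\rm op}\le CnJ$ and $\mathbb EY^2\preceq CnJ\,I$.
- For a linear form $\sum_em_e'\langle f_e,b_e\rangle$ with $|f_e|\le2$, the sample is $Y=\sqrt{m_e'}\,T_e^\top f_e/\pi_e$. It satisfies $|Y|^2\le CnJm_e'/\pi_e$. Hence $|Y|\le CnJ$ and $\mathbb E|Y|^2\le CnJ$.
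- For $Z$, the sample $r_e^{-2}/\pi_e$ has mean $Z$ and lies in $[0,CnJZ]$.

By matrix Bernstein, $O(nJ\eta^{-2}\log(n/\delta))$ samples give errors at most $\eta\|v\|^2$, $\eta\|v\|$ and $\eta Z$ respectively. These bounds hold for all $v$ simultaneously, with probability at least $1-\delta$. Using the estimated $Z$ to compute $q_e$ adds an error of the same order.

Terms with weights $p_e$ are computed exactly. The last term of (6) is a multiple of the square of a linear form of norm at most $1$, and we store it as a rank-one matrix. Membership of a pair in $E_t$ can be tested in time $O(M)$, and each $B_t$ uses a fresh sample.

We can thus approximate $F$, $g$, $Q$ and each $B_t$. We also obtain a sparse Laplacian between $\frac12\mathcal L_x$ and $\frac32\mathcal L_x$. Factoring it gives an $n\times(n-1)$ matrix $\mathcal R$ with $\frac14\mathcal L_x\preceq\mathcal R\mathcal R^\top\preceq\frac94\mathcal L_x$. Let $Uu$ be the centered solution of $\mathcal R^\top v=u/2$, coordinate by coordinate. Then $U$ is a factor, and both $U$ and $U^\top$ are applied by sparse triangular solves.

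**Step 3: the implementation.** Assume for now that every approximation meets its tolerance. We modify Algorithm 2 in three ways.

*(a) The first-order trial.* Let $h=U^\top g$ and compute $\hat h$ with $|\hat h-h|\le\varepsilon/6$. Replace Step 1 of the algorithm by the single trial $x+w$, where $w=(I+\Gamma)d/\mu$, $d=-U\hat h$ and $\mu=C\log n$ with $C$ large.

If $\lambda(x)>\varepsilon$, then $\varepsilon/3<|h|\le\sqrt8$. It follows that $\langle g,d\rangle\le-|h|^2/2$ and $\|d\|\le3|h|/2$. By the argument of Section B, with probability at least $1/4$ we have both $\|w\|\le1$ and $F(x+w)\le F(x)-|h|^2/(4\mu)$.

*(b) The diameter.* Discard every trial map for which $\max_{j\ne1}r_{\{1,j\}}$ grows by a factor greater than $2n$. Since $m_e\ge1/N$, no displacement with $\|w\|\le1$ is discarded. The gains established in (a) and in Section C come only from such displacements.

Let $\Delta\ge0$ be the largest decrease offered by a remaining trial, with $\Delta=0$ if none lowers the loss. Whenever $x$ is not second-order $\varepsilon$-critical, we therefore have
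$$\mathbb E\Delta\ge\Delta_0:=c\varepsilon^5/\log^2(n/\varepsilon).$$

*(c) The acceptance rule.* Estimate all losses to within $\Delta_0/8$. Move to the trial with the least estimate if the estimated decrease exceeds $\Delta_0/4$, and stay at $x$ otherwise. The true decrease is then at least $\max\{0,\Delta-\Delta_0/2\}$.

Let $\bar F=O(\log n)$ be an upper bound on $F(x^0)$ from Proposition 1(i). The expected number of iterates that are not second-order $\varepsilon$-critical is at most $2\bar F/\Delta_0$. Run $T=\lceil4\bar F/(\varepsilon\Delta_0)\rceil$ iterations and return a uniformly random one of $x^0,\dots,x^{T-1}$. It fails to be second-order $\varepsilon$-critical with probability at most $\varepsilon/2$.

**Step 4: failure probability and running time.** There are $\operatorname{poly}(\varepsilon^{-1}\log n)$ calls to the approximation routines. Choose $\delta$ so that their total failure probability is at most $\varepsilon/2$, and abort if a sampled graph or factorization is degenerate.

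Step 3 applies to an ideal run in which each failed call is replaced by an exact computation. The actual run agrees with this ideal run with probability at least $1-\varepsilon/2$. This gives the stated success probability.

By (b), $J=O(T\log n)$ throughout. All tolerances are inverse polynomials in $\varepsilon^{-1}\log n$. The matrices $W_t$ are never formed: applying one takes $D$ products with $S_t$, which is a sum of at most $2R$ stored sketches. The total expected time is therefore $(n+\operatorname{nnz}(P))\operatorname{poly}(\varepsilon^{-1}\log n)$. ∎

## E. Proof of Theorem 4

Collapsing every matched pair and moving the pairs apart shows that $\inf F=0$.

**The starting map.** Write $n=6h$. Take $3h$ sites on the first coordinate axis, spaced $n^{11}$ apart. For $j=1,\dots,h$, site $j$ carries a *group* of two matched pairs. The two points of each pair coincide, and the two pairs lie symmetrically about the site at distance $u_j^0=2^{-j}/n$ from each other. Each of the other $2h$ sites carries one point, and these points are matched consecutively.

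The diameter is at most $n^{12}$, and $Z=6h(1+O(n^{-2}))$. Hence

$$F(x^0)=\log\frac{Z}{3h}+\frac13\log(1+n^{22})\in[7\log n,\ n/4].$$

All iterates remain on the axis. The matrix $\mu_kI+2\mathcal L_k$ has one block for each matched pair. Two coincident matched points have equal gradients, so they remain coincident and each moves by $-\nabla_{x_i}F(y^k)/\mu_k$. With $\psi(t)=t/(1+t^2)^2$, their gradient is

$$\nabla_{x_i}F(y)=-\frac2Z\sum_{l\ne i}\psi(y_i-y_l).$$

Because these pairs stay coincident, $2h\le Z\le n^2/2$ throughout.

Suppose that every point is within $n^{10}$ of its site, and that a group has separation $u\in(0,1/n]$. Since $|\psi'(t)|\le3t^{-4}$, the difference of $-\nabla_{x_i}F$ between its right and left pairs is

$$\frac{8u}{Z}\,\chi,\qquad\chi=(1+u^2)^{-2}+O(n^{-43})\in[1-3n^{-2},\,1+3n^{-2}].\tag{14}$$

**The parameter $\mu_k$ cannot become small.** We prove by induction that $1/\mu_k\le n^7$ for $k\le cn/\log n$. Assume this for all earlier indices.

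By Proposition 1(ii), $|\nabla F|$ is bounded by an absolute constant. Since $\beta_i\le1$, we get $|x^{i+1}-x^i|\le C(i+1)n^7$ for $i<k$. Therefore

$$|x^i-x^0|+|y^i-x^0|=O(n^9)\qquad(i\le k).\tag{15}$$

Put $\omega_i=8/(\mu_iZ(y^i))$, so that $\omega_i\le24n^6$ for $i<k$. Define

$$\bar u_{-1}=\bar u_0=1,\qquad\bar w_i=\bar u_i+\beta_i(\bar u_i-\bar u_{i-1}),\qquad\bar u_{i+1}=(1+\omega_i)\bar w_i .$$

Both sequences are nondecreasing, and $\bar w_{i+1}\le2(1+\omega_i)\bar w_i$. Hence $1\le\bar w_k\le n^{7k}$.

Call group $j$ *tight* if $2^{-j}\bar w_k\le1/2$. Let $u_j^i$ be its separation in $x^i$, and put $\delta_j^i=u_j^i-u_j^{i-1}$. As long as (14) applies at $y^i$,

$$\delta_j^{i+1}=\beta_i\delta_j^i+\chi\,\omega_i(u_j^i+\beta_i\delta_j^i),\qquad u_j^{i+1}=u_j^i+\delta_j^{i+1},$$

where $\chi$ depends on $i$ and $j$. All coefficients are nonnegative. By induction on $i$, the numbers $u_j^i$ and $\delta_j^i$ equal $u_j^0\bar u_i$ and $u_j^0(\bar u_i-\bar u_{i-1})$ up to factors in
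$$[(1-3n^{-2})^i,(1+3n^{-2})^i]\subset[1/2,2].$$
For a tight group, the separation in $y^i$ is then positive and at most $2u_j^0\bar w_k\le1/n$. So (14) continues to apply for all $i\le k$.

For small $c$ we have $\bar w_k\le2^{h-1}$, so a tight group exists. The first tight group satisfies $2^{-j}\bar w_k>1/4$, and its separation in $y^k$ is at least $1/(8n)$. By (14), the gradients of its two pairs differ by at least $n^{-3}$. One of these pairs therefore has gradient at least $n^{-3}/2$ in absolute value at both of its points. Keeping only its block in (3), we obtain

$$\frac{n^{-6}}{4\mu_k}\le F(y^k)-F(x^{k+1})\le F(x^0)\le\frac n4 .$$

Thus $1/\mu_k\le n^7$, which completes the induction.

**Conclusion.** At most $1+7k\log_2n$ groups are not tight, and every tight group has separation at most $1/n$ in $x^k$. Hence

$$Z(x^k)\ge6h\big(1-C(k+1)(\log n)/n\big).$$

By (15), the lengths of the $h$ long matched pairs have changed by a relative amount $O(n^{-2})$. The other matched pairs still have length zero. Substituting these facts in (5) proves (i) for $k\ge1$. The case $k=0$ is trivial.

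For (ii), we have $\langle\nabla F(x^k),x^k\rangle=2\sum_e(p_e-q_e)|a_e|^2$. The long matched pairs give $\sum_ep_e|a_e|^2=1/3-o(1)$.

In $\sum_eq_e|a_e|^2$, the pairs within tight groups and the pairs from different sites contribute $o(1)$. The remaining groups contribute $O((k+1)(\log n)/n)$. For small $c$ and large $n$, the total is at most $1/20$.

Therefore $\langle\nabla F(x^k),x^k\rangle\ge1/2$. Since $[x^k]_{x^k}\le1$, we conclude that $\lambda(x^k)\ge1/(2\sqrt3)>1/4$. ∎
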